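# The Exact Memory-Load Region of Hierarchical Coded Caching with Two Mirror Sites under Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical coded caching, a server reaches cache-aided users through cache-aided mirror sites. Kong, Wu and Cheng introduced hierarchical placement delivery arrays (HPDAs) for this system and constructed two classes of them, each favoring one of the two layers. We determine how far their loads can be improved when there are two mirror sites with equally many users. Assuming uncoded placement, at least as many files as users, and no security or privacy constraint, we find the exact region of both memory sizes and both loads, for every number of users. The region is generated by an explicit family of HPDAs, and no zero-error delivery, linear or nonlinear, goes beyond it. This gives the optimal first-layer load at all memory sizes and the exact tradeoff between the layers. The converse expands the entropy of the server's signal in a different order for each mirror site and couples the two expansions.

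## I. Introduction

Coded caching uses the users' caches to create multicast opportunities. For $K$ users on a shared link, each storing a fraction $t/K$ of $N$ files, the scheme of Maddah-Ali and Niesen (MN) [2] has load $(K-t)/(t+1)$. This load is optimal under uncoded placement when $N\ge K$ [3], [4]. The scheme can be written as a placement delivery array (PDA) [5], called the MN PDA.

The hierarchical system was introduced by Karamchandani et al. [6]. A server broadcasts with load $R_1$ to $K_1$ mirror sites, and each mirror site broadcasts with load $R_2$ to its own $K_2$ users. Mirror sites and users store $M_1$ and $M_2$ files respectively. In [6] the load region was found up to multiplicative and additive constants, and better schemes followed in [7], [8].

Kong, Wu and Cheng [1] extended PDAs to HPDAs and gave two constructions. Put $K=K_1K_2$.

- The *grouping method* has $R_1=(K-t)/(t+1)$, which is optimal under uncoded placement. For each $t\ge K_2$ it gives one particular split of $M_1+M_2=Nt/K$.
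- The *hybrid method*, applied to two MN PDAs, recovers the scheme of [8]. For integers $t_1=K_1M_1/N$ and $t_2=K_2M_2/N$ it has
$$R_1=\frac{K_1-t_1}{t_1+1}\cdot\frac{K_2-t_2}{t_2+1},\qquad R_2=\frac{K_2-t_2}{t_2+1}.$$
This $R_2$ is optimal under uncoded placement.

The optimal $R_1$ at general memory sizes was left open in [1], and the tradeoff between the layers was inferred there by comparing schemes.

Other work has reduced the subpacketization of HPDAs [9] and used coded placement for small libraries [10]. The tension between the layers was studied by Liu, Zhang and Xie for one mirror site with two users (see [10, Sec. I-B]). When $R_2$ is unconstrained, the system becomes the network with shared and private caches of Peter, Namboodiri and Rajan [11], who proved optimality in certain memory regimes. To our knowledge, the whole region has not been determined for two mirror sites and any $K_2\ge2$.

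### A. Contribution and Paper Organization

We take $K_1=2$, arbitrary $K_2$, $N\ge 2K_2$ and uncoded placement. As in the optimality result of [1], security and privacy are not imposed.

- We construct *window HPDAs* (Theorem 1). The grouping points and the MN-based hybrid points are special cases.
- We prove that memory sharing among window HPDAs gives the entire region (Theorem 2). So for two mirror sites, restricting the delivery to HPDAs loses nothing.
- We obtain the optimal $R_1$ at all memory sizes (Corollary 1).
- For integer $t_2$, the hybrid scheme has the least $R_1$ among schemes with optimal $R_2$ (Corollary 2). However, when $M_1=0$ and $K_2\to\infty$ at a fixed memory ratio, raising $R_2$ by $O(K_2^{-2})$ reduces $R_1$ by a factor arbitrarily close to two (Corollary 3).

Section II gives the model and Section III reviews HPDAs. The results are stated in Section IV and proved in Sections V and VI and the appendices. Section VII concludes.

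### B. Notations

Let $[a:b]=\{a,\dots,b\}$, $[a:b)=\{a,\dots,b-1\}$ and $[a]=[1:a]$. We write $L=K_2$, $m_1=M_1/N$ and $m_2=M_2/N$. The mirror site other than $g\in\{1,2\}$ is $\bar g$. For $i\in[0:L]$ put
$$r_i=\frac{L-i}{i+1}=\binom{L}{i+1}\Big/\binom Li .$$

## II. Problem Definitions

The server has $N\ge2L$ files. Each consists of $B$ independent uniform symbols of a finite field $\mathbb F$, and entropies are taken to base $|\mathbb F|$. User $(g,k)$, for $g\in\{1,2\}$ and $k\in[L]$, is attached to mirror site $g$.

*1) Placement phase:* Each mirror site stores at most $m_1NB$ library symbols, and each user stores at most $m_2NB$. These sets are arbitrary, but are chosen before the demands are known.

*2) Delivery phase:* Each user requests a file, and the demands are public. The server sends a function $X$ of the library, of length at most $R_1B$. Mirror site $g$ sends a function $Y_g$ of $X$ and its cache, of length at most $R_2B$. User $(g,k)$ must recover its file without error from $Y_g$ and its own cache.

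Let $\mathcal R$ be the closure of the set of tuples $(m_1,m_2,R_1,R_2)$ for which, for some $B$, a scheme serves all demands.

In *linear function retrieval* [1], each user requests a linear combination of the files. Our schemes serve such demands and our converse uses only single-file demands. All results therefore hold for both problems.

## III. Hierarchical Placement Delivery Array

We recall the definition from [1] for two mirror sites, allowing empty and full caches.

**Definition 1.** An HPDA is an array $(\mathbf A^{(0)},\mathbf A^{(1)},\mathbf A^{(2)})$ with $F$ rows. The part $\mathbf A^{(0)}$ has two columns of stars and blanks. For $g=1,2$, the part $\mathbf A^{(g)}$ has $L$ columns of stars and labels, and $\mathcal S_g$ is its set of labels. A subset $\mathcal S_{\rm M}\subseteq\mathcal S_1\cup\mathcal S_2$ is designated, and the following conditions hold.

- **B1.** Each column of $\mathbf A^{(0)}$ has $Z_1$ stars.
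- **B2.** Each column of $\mathbf A^{(g)}$ has $Z_2$ stars. Two equal labels in $\mathbf A^{(g)}$ lie in different rows and columns, and the other two corners of their rectangle are stars.
- **B3.** A label of $\mathcal S_{\rm M}$ occurs in only one $\mathbf A^{(g)}$, and only in rows where column $g$ of $\mathbf A^{(0)}$ has a star.
- **B4.** If a label occurs in column $k$ of $\mathbf A^{(g)}$ and in row $j$ of $\mathbf A^{(\bar g)}$, then row $j$ has a star in column $k$ of $\mathbf A^{(g)}$ or in column $g$ of $\mathbf A^{(0)}$.

**Lemma 1** ([1, Corollary 1]). An HPDA gives a linear function retrieval scheme with uncoded placement and
$$(m_1,m_2,R_1,R_2)=\frac1F\Big(Z_1,\ Z_2,\ |(\mathcal S_1\cup\mathcal S_2)\setminus\mathcal S_{\rm M}|,\ \max_g|\mathcal S_g|\Big).$$

Rows index packets and stars mark cached packets. For each label outside $\mathcal S_{\rm M}$, the server sends the sum of the requested packets with that label. A mirror site that needs this sum cancels the terms that it caches and that are meant for the other site, then forwards the result. Sums for labels in $\mathcal S_{\rm M}$ are formed by the mirror sites. This works unchanged for empty or full caches.

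## IV. Main Results and Performance Analysis

### A. The Construction of Window Method

The rows of the MN PDA for $2L$ users are the $t$-subsets of the users. We keep only the rows with between $a$ and $b$ users at each mirror site, where $a+b=t$. This gives an *open* window. In a *closed* window, a row with exactly $b$ users at one site is stored by that mirror site instead. The site serves the row by a local MN scheme with parameter $u$.

Moving rows to mirror sites follows the grouping method of [1], and the inner array follows the hybrid method.

**Example 1.** Let $L=3$ and $(a,b,u)=(0,2,0)$. Number the users $1,2,3$ and $4,5,6$, and index $15$ packets by pairs of users. A pair within one site is cached only by that mirror site. Every other pair is cached by its two users.

For each of the $18$ triples meeting both sites, the server sends a sum such as
$$W_{d_1,\{2,4\}}+W_{d_2,\{1,4\}}+W_{d_4,\{1,2\}},$$
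where $W_{d_k,T}$ is packet $T$ of the file requested by user $k$. Mirror site 1 removes the last term before forwarding, and mirror site 2 forwards the sum unchanged. Each mirror site also sends $9$ packets from its cache. The resulting tuple is $(\frac15,\frac15,\frac65,\frac95)$.

For $0\le a\le b\le L$ define, with empty sums equal to zero,
$$\Pi(a,b)=\sum_{i=a}^{b}\binom Li\binom L{a+b-i},\qquad \pi_{a,b}=\frac{\binom La\binom Lb}{\Pi(a,b)},\qquad \rho_{a,b}=\frac{\Pi(a+1,b)}{\Pi(a,b)} .$$

**Theorem 1.** For all integers $0\le a\le b\le L$ and $0\le u\le L$, there are HPDAs with two mirror sites that achieve
$$O_{a,b}=\Big(0,\ \ \frac{a+b}{2L},\ \ \rho_{a,b}+2\pi_{a,b}r_b,\ \ \rho_{a,b}+\pi_{a,b}r_b\Big),$$
$$C_{a,b,u}=\Big(\pi_{a,b},\ \ \frac{a+b}{2L}-\frac{(b-u)\pi_{a,b}}{L},\ \ \rho_{a,b},\ \ \rho_{a,b}+\pi_{a,b}r_u\Big).$$

We call these tuples the *window points*. The earlier points are the widest and the narrowest windows.

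| Scheme for $K_1=2$ | Window point |
|---|---|
| MN scheme with forwarding | $O_{0,t}$ for $t\le L$; $O_{t-L,L}$ for $t\ge L$ |
| Grouping method | $C_{t-L,L,0}$ |
| Hybrid method with $t_2=t$ and $t_1=0,1,2$ | $O_{t,t}$, $C_{t,t+1,t}$, $C_{t,t,t}$ |

### B. The Exact Region

**Theorem 2.** For two mirror sites, $L\ge1$ users per site, $N\ge2L$ files and uncoded placement,
$$\mathcal R=\operatorname{conv}\{O_{a,b},\,C_{a,b,u}:\ 0\le a\le b\le L,\ 0\le u\le L\}+\mathbb R_{\ge0}^4 .$$

The following corollaries keep these assumptions. They are proved in Appendix B.

**Corollary 1.** When $R_2$ is unconstrained, the achievable triples $(m_1,m_2,R_1)$ are exactly those that are coordinatewise at least a convex combination of
$$\Big(0,\frac t{2L},\frac{2L-t}{t+1}\Big),\ t\in[0:2L],\qquad \Big(\pi_{a,b},\frac{a+b}{2L}-\frac{b\,\pi_{a,b}}L,\rho_{a,b}\Big),\ 0\le a\le b\le L .$$

A mirror site with unconstrained load can forward $X$ and its whole cache. Corollary 1 therefore also solves the problem of [11] under uncoded placement, for two helpers with $L$ users each and known association.

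**Remark 1.** For $L=3$, every triple listed in Corollary 1 satisfies $R_1+\frac{11}3m_1+6m_2\ge\frac{10}3$, except that of Example 1, which falls short by $\frac15$. Hence the optimal first-layer load at $m_1=m_2=\frac15$ is $\frac65$. Memory sharing among the schemes in the table gives at best $\frac75$.

**Corollary 2.** Let $m_2=t/L$ with $t\in[0:L)$, and let $0\le m_1\le1$. Then $R_2\ge r_t$, and the least $R_1$ compatible with $R_2=r_t$ is
$$r_t\max\{2-3m_1,\ 1-m_1\}.$$

This is the load of the hybrid method with memory sharing. For $m_1=0$ and $t\ge1$ it exceeds the MN load $(2L-2t)/(2t+1)$, so the two layers cannot both be optimal. The next result shows how quickly $R_1$ falls once $R_2$ is relaxed.

**Corollary 3.** Consider schemes with $m_1=0$, $L\to\infty$ and $m_2=t/L\to\mu\in(0,1)$, where $t$ is an integer. For finite $V\ge0$,
$$\limsup L^2(R_2-r_t)\le\frac V{\mu^3}\quad\Longrightarrow\quad\liminf\frac{R_1}{r_t}\ge1+\frac1{\sqrt{1+12V}} .$$
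If $V=h(h+1)/3$ for an integer $h\ge0$, then $O_{t-h,t+h}$ attains equality in both inequalities. Under the same condition on $R_2$, memory sharing among the schemes in the table has $\liminf R_1/r_t\ge2$.

**Remark 2.** Deleting all but two mirror sites shows that Theorem 2 is an outer bound for every $K_1\ge2$ under uncoded placement. In particular, the implication in Corollary 3 holds for every $K_1\ge2$.

## V. Proof of Theorem 1

### A. The Construction

For an open window put $u=0$.

- **Step 1.** The rows are the triples $(T_1,T_2,U)$ of subsets of $[L]$ with $|T_1|+|T_2|=a+b$, $a\le|T_1|\le b$ and $|U|=u$. Thus $F=\Pi(a,b)\binom Lu$.
- **Step 2.** In a closed window, mirror site $g$ *holds* the rows with $|T_g|=b$. In an open window it holds no row. Column $g$ of $\mathbf A^{(0)}$ has stars in the rows held by $g$.
- **Step 3.** Consider column $k$ of $\mathbf A^{(g)}$.
  - In a row not held by $g$, put a star if $k\in T_g$. Otherwise put the label $(S_1,S_2,U)$, where $S_g=T_g\cup\{k\}$ and $S_{\bar g}=T_{\bar g}$.
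  - In a row held by $g$, put a star if $k\in U$. Otherwise put the label $(g;T_1,T_2,U\cup\{k\})$. These labels form $\mathcal S_{\rm M}$.

### B. The Verification of HPDA Properties

The star counts in B1 and B2 are uniform by symmetry, and B3 is immediate.

If $(S_1,S_2,U)$ occurs in $\mathbf A^{(g)}$, it occurs once in each column $k\in S_g$, in a row whose stars are at $S_g\setminus\{k\}$. This gives B2 for such labels. The same argument with $U$ in place of $T_g$ handles $\mathcal S_{\rm M}$.

For B4, let $(S_1,S_2,U)$ occur in column $k$ of $\mathbf A^{(g)}$. Any row of $\mathbf A^{(\bar g)}$ containing this label has $T_g=S_g\ni k$. That row is held by $g$ or has a star in column $k$ of $\mathbf A^{(g)}$.

### C. Performance of the Related Scheme

The average of $|T_g|$ over the rows is $(a+b)/2$, and a fraction $\pi_{a,b}$ of the rows have $|T_g|=b$. This gives the memory ratios.

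There are $\rho_{a,b}F$ labels $(S_1,S_2,U)$ with $a+1\le|S_1|\le b$, and each occurs in both subarrays. The other labels of $\mathbf A^{(g)}$ come from rows with $|T_g|=b$ and occur only in $\mathbf A^{(g)}$. An open window has $\pi_{a,b}r_bF$ of them for each $g$, all sent by the server. A closed window has $\pi_{a,b}r_uF$ of them for each $g$, all in $\mathcal S_{\rm M}$. Lemma 1 now gives the stated loads. ∎

## VI. Proof of Theorem 2

Theorem 1 and memory sharing give one inclusion. For the other, fix $\lambda,\beta,\gamma>0$ and define
$$\operatorname{cost}(m_1,m_2,R_1,R_2)=2\beta m_1+2L\gamma m_2+R_1+2\lambda R_2 .$$
Let $\alpha$ be the least cost of a window point.

A point outside the claimed region is strictly separated from it by a linear functional with nonnegative coefficients. A small perturbation makes the coefficients positive. It therefore suffices to prove that every scheme has cost at least $\alpha$.

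### A. A Share Function

Put
$$\Lambda=1+2\lambda,\qquad G_i(v)=r_iv+\gamma i,\qquad \kappa=\min\Big\{\gamma L,\ \beta+\min_{u\in[0:L]}G_u(\lambda)\Big\}.$$
A symbol sent by the server and by both mirror sites costs $\Lambda$. The next lemma divides this cost between the two sites. It is proved in Appendix A.

**Lemma 2.** There is a function $\psi$ on $([0:L]\cup\{\infty\})^2$ with the following properties.

- **P1.** $\psi(a,b)+\psi(b,a)=\Lambda$ and $\lambda\le\psi(a,b)\le1+\lambda$.
- **P2.** $G_i(\psi(i+1,j))+G_j(\psi(j+1,i))\ge\alpha$ for $i,j\in[0:L)$.
- **P3.** $G_i(\psi(i+1,j))+\kappa\ge\alpha$ for $i\in[0:L)$ and $j\in\{L,\infty\}$. Also $2\kappa\ge\alpha$.
- **P4.** Let $y(a,b)=\psi(a,b)/a$, with $y(0,b)=\infty$ and $y(\infty,b)=0$. If $\psi(a,b)>\psi(a',b')$, then $y(a,b)\le y(a',b')$ or $y(b',a')\le y(b,a)$.

### B. One Mirror Site

Fix a scheme and a demand for distinct files. Let $\mathcal D_{g,k}$ be the set of symbols requested but not cached by user $(g,k)$. Put $\mathcal D_g=\bigcup_k\mathcal D_{g,k}$ and $\mathcal E=\mathcal D_1\cup\mathcal D_2$. Set all library symbols outside $\mathcal E$ to zero, which preserves correct decoding. Write $W_Q$ for the values of the symbols in $Q\subseteq\mathcal E$.

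We repeatedly use the following consequence of independence. For any function $Y$ of $W_{\mathcal E}$,
$$I(Y;W_e\mid W_Q)\le I(Y;W_e\mid W_{Q'})\qquad\text{if } Q\subseteq Q'\subseteq\mathcal E\setminus\{e\}.\tag{1}$$

For $e\in\mathcal E$, let $n_g(e)$ count the users of site $g$ that cache or request $e$. Define
$$\ell_g(e)=\begin{cases}\infty&\text{if mirror site $g$ caches }e,\\ n_g(e)&\text{otherwise,}\end{cases}\qquad v_g(e)=\begin{cases}\lambda&\text{if }\ell_g(e)=\infty,\\ \psi(\ell_g(e),\ell_{\bar g}(e))&\text{otherwise.}\end{cases}$$

List $\mathcal E$ by decreasing $v_g(e)/n_g(e)$, reading division by zero as $\infty$. Break ties by increasing $v_g(e)$, and then arbitrarily. Obtain an order $\prec_g$ from this list by moving the symbols cached by mirror site $g$ to the end. Put
$$z_g(e)=I\big(X;W_e\mid W_{\{e':\,e\prec_g e'\}}\big).$$

**Lemma 3.** For $g=1,2$,
$$\sum_{e\in\mathcal D_g}\frac{v_g(e)}{n_g(e)}\le\lambda H(Y_g)+\sum_{e\in\mathcal E}(v_g(e)-\lambda)z_g(e).$$

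The argument combines the chain-rule proof of Shearer's inequality [12] with Edmonds' greedy ordering [13].

*Proof.* Let $\zeta(e)$ be the mutual information between $Y_g$ and $W_e$ given the symbols after $e$ in the original list. Then $\sum_e\zeta(e)=H(Y_g)$.

Let $Q$ be a prefix of that list, and let $Q_k\subseteq Q$ consist of the symbols that user $(g,k)$ caches or requests. The user's cache is determined by $W_{\mathcal E\setminus Q}$ and $W_{Q_k\setminus\mathcal D_{g,k}}$. Decodability, the chain rule and (1) give
$$|Q\cap\mathcal D_{g,k}|\le I(Y_g;W_{Q_k}\mid W_{\mathcal E\setminus Q})\le\sum_{e\in Q_k}\zeta(e).$$
Summing over $k$ shows that every prefix sum of $n_g(e)\zeta(e)-\mathbf 1[e\in\mathcal D_g]$ is nonnegative.

Terms with $n_g(e)=0$ vanish. On the other terms the weights $v_g(e)/n_g(e)$ are positive and nonincreasing. Summation by parts yields
$$\sum_{e\in\mathcal D_g}\frac{v_g(e)}{n_g(e)}\le\sum_e v_g(e)\zeta(e)=\lambda H(Y_g)+\sum_e(v_g(e)-\lambda)\zeta(e).$$

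The coefficient $v_g(e)-\lambda$ is nonnegative, and it is zero if mirror site $g$ caches $e$. For any other $e$, add the mirror site's cache to the conditioning in $\zeta(e)$. By (1) this does not decrease it. Given that cache, $Y_g$ is a function of $X$, so $\zeta(e)\le z_g(e)$. ∎

### C. Coupling the Two Mirror Sites

Both $z_1$ and $z_2$ sum to $H(X)$. The next lemma matches them. It is an entropy version of the Jordan–Hölder correspondence between two maximal chains of a semimodular lattice (see [14]).

**Lemma 4.** There are numbers $\tau(e,e')\ge0$ with
$$\sum_{e'}\tau(e,e')=z_1(e),\qquad\sum_e\tau(e,e')=z_2(e'),$$
such that $\tau(e,e')>0$ implies $e\preceq_1e'$ and $e'\preceq_2e$.

*Proof.* The function $f(Q)=H(X\mid W_{\mathcal E\setminus Q})$ is nondecreasing, and it is submodular by (1). Let $P_i$ be the first $i$ symbols under $\prec_1$, and let $Q_j$ be the first $j$ under $\prec_2$. For the $i$-th symbol $e$ under $\prec_1$ and the $j$-th symbol $e'$ under $\prec_2$, set
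$$\tau(e,e')=f(P_i\cup Q_{j-1})+f(P_{i-1}\cup Q_j)-f(P_i\cup Q_j)-f(P_{i-1}\cup Q_{j-1}).$$
Submodularity and monotonicity give $\tau\ge0$. The sum over $j$ telescopes to $f(P_i)-f(P_{i-1})=z_1(e)$, and likewise the sum over $i$ is $z_2(e')$. If $e'\in P_{i-1}$ or $e\in Q_{j-1}$, the four terms cancel. ∎

We claim that
$$\tau(e,e')>0\quad\Longrightarrow\quad(v_1(e)-\lambda)+(v_2(e')-\lambda)\le1.\tag{2}$$
Let $(a,b)=(\ell_1(e),\ell_2(e))$ and $(a',b')=(\ell_1(e'),\ell_2(e'))$. If $a=\infty$ or $b'=\infty$, one summand is zero and P1 gives (2).

Otherwise the sum equals $1+\psi(a,b)-\psi(a',b')$. Suppose that it exceeds $1$. By P4 there are two cases.

- $0<y(a,b)\le y(a',b')$. Then $a'\ne\infty$ and $v_1(e')<v_1(e)$, so $e'\prec_1e$.
- $0<y(b',a')\le y(b,a)$. Then $b\ne\infty$ and $v_2(e)<v_2(e')$, so $e\prec_2e'$.

Both cases contradict Lemma 4, which proves (2).

Now add Lemma 3 for $g=1,2$, express $z_1$ and $z_2$ through $\tau$, and apply (2). We obtain
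$$\sum_{g=1}^2\sum_{e\in\mathcal D_g}\frac{v_g(e)}{n_g(e)}\le\lambda H(Y_1)+\lambda H(Y_2)+H(X)\le(R_1+2\lambda R_2)B.\tag{3}$$

### D. Averaging over the Demands

As in [3], [4], we average over demands. Take the $N$ demands obtained from one demand for distinct files by shifting all file indices cyclically. Each user then requests each file exactly once.

Sum (3) over these demands. On the left, also charge $\beta$ for each symbol stored at a mirror site and $\gamma$ for each symbol stored at a user. The total is at most $NB$ times the cost of the scheme.

Consider a library symbol cached by $i_g$ users of site $g$, for $g=1,2$. It belongs to $\mathcal D_g$ for exactly $L-i_g$ demands, and in each of them $n_g=i_g+1$ and $n_{\bar g}=i_{\bar g}$. Its contribution from site $g$, including storage, is therefore:

- $\beta+G_{i_g}(\lambda)\ge\kappa$, if mirror site $g$ caches it;
- $\gamma L\ge\kappa$, if mirror site $g$ does not cache it and $i_g=L$;
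- $G_{i_g}(\psi(i_g+1,j))$ otherwise, where $j=\infty$ if mirror site $\bar g$ caches it and $j=i_{\bar g}$ if not.

By P2 and P3, the two sites together contribute at least $\alpha$. There are $NB$ library symbols, so the cost is at least $\alpha$. ∎

## VII. Conclusion

For two mirror sites, uncoded placement and $N\ge2K_2$, window HPDAs with memory sharing attain every achievable combination of memory sizes and loads. The grouping and hybrid points of [1] are the extreme windows, and the intermediate windows supply all possible improvement in load. For $K_1\ge3$ our result is only an outer bound. Coded placement, including the key storage of the secure and private schemes in [1], is not covered.

## Appendix A: Proof of Lemma 2

Define $\phi(J)$ for subsets $J\subseteq[0:L)$ recursively. Let $\phi(\emptyset)=\Lambda/2$, and define $\phi(\{i\})$ by $2G_i(\Lambda-\phi(\{i\}))=\alpha$. If $J$ has least element $i$ and greatest element $j>i$, call $J^\circ=J\setminus\{i,j\}$ its *core*, and define $\phi(J)$ by
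$$G_i(\phi(J^\circ))+G_j(\Lambda-\phi(J))=\alpha.\tag{4}$$
Since $r_i,r_j>0$, this is well defined. For fixed $j$, the value $\phi(J)$ increases strictly with $G_i(\phi(J^\circ))$, and hence with $\phi(J^\circ)$.

For $0\le a\le b\le L$, write $\phi(a,b)=\phi([a:b))$ and $\phi(b,a)=\Lambda-\phi(a,b)$. Then
$$G_i(\phi(i+1,j))+G_j(\phi(j+1,i))=\alpha\qquad(i,j\in[0:L)).\tag{5}$$

For $a\le b$ and $a\le L$, with $b=\infty$ allowed, set
$$\psi(a,b)=\min\{\phi(c,d):a\le c\le d\le\min(b,L)\},\qquad\psi(b,a)=\Lambda-\psi(a,b).$$
Finally set $\psi(\infty,\infty)=\Lambda/2$. Note that $\psi(a,b)\le\Lambda/2$ whenever $a\le b$.

### A. The Costs of the Windows

Fix $a<b$, and put $t=a+b$ and $F_i=\binom Li\binom L{t-i}$. We evaluate
$$\Sigma=2\sum_{i=a}^{b-1}F_i\,G_i(\phi(i+1,t-i))$$
in two ways. Since $F_ir_i=\binom L{i+1}\binom L{t-i}$, pairing $i$ with $t-1-i$ in the terms containing $\phi$ gives
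$$\Sigma=\Lambda\Pi(a+1,b)+\gamma t\,\Pi(a,b)-2\gamma bF_b .$$
Pairing $i$ with $t-i$ for $a<i<b$ and using (5) gives
$$\Sigma=\alpha(\Pi(a,b)-2F_a)+2F_aG_a(\phi(a+1,b)).$$
Substituting the equality of these expressions into the costs of the window points, we get
$$\operatorname{cost}(O_{a,b})-\alpha=2\pi_{a,b}\big[G_a(\phi(a+1,b))+G_b(1+\lambda)-\alpha\big],\tag{6}$$
$$\operatorname{cost}(C_{a,b,u})-\alpha=2\pi_{a,b}\big[G_a(\phi(a+1,b))+\beta+G_u(\lambda)-\alpha\big].\tag{7}$$
Both brackets are nonnegative by the definition of $\alpha$. The points $O_{a,a}$ and $C_{a,a,u}$ give
$$2G_a(1+\lambda)\ge\alpha,\qquad2\kappa\ge\alpha.\tag{8}$$

Comparing (6) and (8) with (5) shows that $\phi(b+1,a)\le1+\lambda$ for $a\le b<L$. Thus $\phi(c,d)\ge\lambda$ for all $c\le d$. This proves **P1**.

The widest open window with $a+b=t$ is the MN PDA, for which $R_2\le R_1=(2L-t)/(t+1)$. Hence
$$\alpha-\gamma t\le\Lambda\,\frac{2L-t}{t+1}\qquad(t\in[0:2L]).\tag{9}$$

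### B. Monotonicity of the Shares per User

For $a\le b$, put $p(a,b)=\phi(a,b)/a$ and $q(a,b)=(\Lambda-\phi(a,b))/b$ whenever the denominator is nonzero.

**Lemma 5.** Let $1\le a\le b\le L$, $p=p(a,b)$ and $q=q(a,b)$. Then:

1. $p\ge\Lambda/(a+b)\ge q$.
2. $(L-a+1)p+(L-b)q\ge\alpha-\gamma(a+b-1)$.
3. If $b<L$, then $q(a-1,b+1)\le q$. If also $a\ge2$, then $p(a-1,b+1)\ge p$.

*Proof.* Fix $t=a+b-1$ and use induction on $b-a$. Since $ap+bq=\Lambda$, statement 1 is equivalent to $p\ge q$.

If $b=a$, then $p=q=\Lambda/(t+1)$ and statement 2 is (9). If $b=a+1$, the definition of $\phi(\{a\})$ gives $(2L-t)q=\alpha-\gamma t$. By (9), $q\le\Lambda/(t+1)$, and statements 1 and 2 follow.

Assume statements 1 and 2 at $(a,b)$ with $b<L$. Let $p',q'$ be the values at $(a-1,b+1)$. Equation (4) reads
$$(L-a+1)p+(L-b)q'=\alpha-\gamma t,$$
so $q'\le q$. If $a\ge2$, then
$$(a-1)p'=\Lambda-(b+1)q'\ge ap-q\ge(a-1)p .$$
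Thus $p'\ge p\ge q\ge q'$, and
$$(L-a+2)p'+(L-b-1)q'\ge(L-a+1)p+(L-b)q'=\alpha-\gamma t .$$
This proves statement 3 and completes the induction. ∎

We deduce that
$$G_a(\phi(a+1,b))+\kappa\ge\alpha\qquad(0\le a<b\le L).\tag{10}$$
By (7), only the case $\kappa=\gamma L$ needs proof. Take $p,q$ at $(a+1,b)$, so that the first term of (10) is $(L-a)p+\gamma a$. If $q\le\gamma$, Lemma 5(2) gives (10). If $q>\gamma$, then $p>\gamma$, so the first term is at least $\gamma L$ and (8) applies.

### C. Removing Gaps

Put $\delta=\gamma/(L+1)$. For $k\in[L]$,
$$G_{k-1}(v)-G_k(v)=\frac{L+1}{k(k+1)}\big(v-\delta k(k+1)\big).\tag{11}$$

**Lemma 6.**

1. Let $0\le i\le c-2$, $c<d\le L$ and $v=\phi(c,d)$. Then $G_{i+1}(v)<G_i(v)$, or replacing $c$ by $c-1$ in $[c:d)$ strictly decreases $\phi$.
2. Let $1\le c\le d<j<L$ and $J=[c-1:d)\cup\{j\}$. Then replacing $d-1$ by $d$, or replacing $j$ by $d$, strictly decreases $\phi(J)$.

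*Proof.* 1) Suppose the replacement does not decrease $\phi$. Put $x=\phi(c+1,d-1)$ if $d\ge c+2$, and $x=\Lambda-v$ if $d=c+1$. In either case the definition of $\phi$ gives $G_{c-1}(x)\ge G_c(x)$. By (11), $x/(c+1)\ge\delta c$.

Lemma 5(3) in the first case, and Lemma 5(1) in the second, give $v/c\ge x/(c+1)$. Hence $v\ge\delta c^2>\delta(i+1)(i+2)$. By (11), $G_{i+1}(v)<G_i(v)$.

2) Suppose the first replacement does not decrease $\phi(J)$, and put $x=\Lambda-\phi(c,d)$. We first show that $G_d(x)\ge G_{d-1}(x)$.

If $c=d$, the replacement changes the least element of $J$. Since $x=\phi(\emptyset)$, the inequality follows from (4). If $c<d$, the replacement changes the greatest element of the core. The new core has value $\Lambda-\tilde x$ with $\tilde x\le x$ and $G_d(\tilde x)=G_{d-1}(x)$. The inequality follows again.

By (11), $q(c,d)=x/d\le\delta(d+1)$. Lemma 5(3) then gives
$$x^+:=\Lambda-\phi(c-1,d+1)\le\delta(d+1)^2 .$$
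Using (11) for $k=d+1,\dots,j$, and then (4), we obtain
$$G_j(x^+)>G_d(x^+)=G_j(\Lambda-\phi(J)).$$
So $\phi(c-1,d+1)<\phi(J)$, which says that the second replacement decreases $\phi$. ∎

We now show that
$$\psi(a,b)=\min_{J\subseteq[a:b)}\phi(J)\qquad(0\le a\le b\le L).\tag{12}$$
Suppose a minimizer $J$ is not an interval, where the empty set counts as an interval. Let $J'$ be the last set in the sequence $J,J^\circ,J^{\circ\circ},\dots$ that is not an interval. Write $J'=\{i\}\cup[c:d)\cup\{j\}$ with core $[c:d)$, taking $c=d=i+1$ if the core is empty.

Either $i\le c-2$, or $i=c-1$ and $j>d$. The corresponding part of Lemma 6 strictly decreases $\phi(J')$ by moving one element within $[i:j]$. The elements of $J\setminus J'$ are unchanged, so $\phi(J)$ also decreases strictly. This contradiction proves (12).

For **P2** with $i<j$, choose $J\subseteq[i+1:j)$ with $\phi(J)=\psi(i+1,j)$. By (12), $\psi(j+1,i)\ge\Lambda-\phi(J\cup\{i,j\})$, and (4) gives P2. The case $i>j$ is symmetric. For $i=j$, use $\psi(i+1,i)\ge\phi(i+1,i)$ and (5).

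For **P3**, minimize $G_i(\phi(J))$ over all $i\in[0:L)$ and $J\subseteq[i+1:L)$. By (12) we may take $J=[c:d)$, with $c=d=i+1$ if $J$ is empty. Lemma 6(1) excludes $c\ge i+2$. So $c=i+1$, and by (10) the minimum is at least $\alpha-\kappa$. Together with (8), this proves P3.

### D. Proof of P4

If $1\le a\le c\le d\le b$ and $\psi(a,b)=\phi(c,d)$, then
$$y(a,b)\ge p(c,d)\ge q(c,d)\ge y(b,a).\tag{13}$$
Hence $y(a,b)\ge y(b,a)$ for all $a\le b$, the cases $a=0$ and $a=b$ being trivial.

Let $x=\psi(a,b)>x'=\psi(a',b')$. Property P4 is unchanged by the substitution $(a,b,a',b')\mapsto(b',a',b,a)$. We may therefore assume $x'<\Lambda/2$, so that $a'<b'$. If $a'=0$, there is nothing to prove. Otherwise $x'=\phi(c,d)$ for some $1\le a'\le c<d\le b'$. Put $p=p(c,d)$ and $q=q(c,d)>0$.

Suppose P4 fails. By (13), $y(a,b)>p\ge q>y(b,a)$. Thus $a<b$, $x\le\Lambda/2$, and
$$ap<x,\qquad bq>\Lambda-x .$$
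Lemma 5(1) now gives $a<(c+d)/2<b$.

Let $k=\max\{0,a-c,d-b\}$. Then $a\le c+k\le d-k\le b$. The definition of $\psi$ and Lemma 5(3) give
$$x\le\phi(c+k,d-k)\le\min\{(c+k)p,\ \Lambda-(d-k)q\}.$$
If $k=0$, this says $x\le x'$. If $k=a-c$, it says $x\le ap$. If $k=d-b$, it says $x\le\Lambda-bq$. Each is a contradiction. ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* Project Theorem 2 onto the first three coordinates. Among closed windows with given $(a,b)$, the choice $u=0$ is best. In an open window with $a+b=t$, each row has $2L-t$ labels and each label occurs at most $t+1$ times. So $R_1\ge(2L-t)/(t+1)$, with equality for the MN PDA. ∎

*Corollary 2.* By Theorem 2, an achievable tuple is coordinatewise at least a mixture of window points. Draw a window from this mixture and then a uniform row. Let $I$ be the number of users of site 1 that cache the row.

The counts in Section V show that the mixture has user memory ratio $\mathbb E[I]/L$ and second-layer load $\mathbb E[r_I]$. So $\mathbb E[I]\le t$. The identity
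$$r_i-r_t=\frac{L+1}{(t+1)^2}\Big(t-i+\frac{(i-t)^2}{i+1}\Big)$$
then gives
$$R_2-r_t\ge\frac{L+1}{(t+1)^2}\,\mathbb E\Big[\frac{(I-t)^2}{I+1}\Big].\tag{14}$$
Thus $R_2\ge r_t$, and equality forces $I=t$ with probability one. The only window points with this property are $O_{t,t}$, $C_{t,t+1,t}$ and $C_{a,a,t}$. Their pairs $(m_1,R_1)$ are $(0,2r_t)$, $(\frac12,\frac{r_t}2)$ and $(1,0)$, whose lower convex envelope is the stated function. ∎

*Corollary 3.* Since $m_1=0$, only open windows occur in the mixture. By (14), $\mathbb E[(I-t)^2]$ stays bounded. Hence, for fixed large $A$, both $|T_1|$ and $|T_2|$ lie within $A$ of $t$ with probability $1-O(A^{-2})$.

Within a window, the probabilities of $I=i+1$ and $I=i$ have ratio $r_i/r_{a+b-i-1}$. This ratio tends to $1$ when $i-t$ and $a+b-2t$ stay bounded. Therefore, given a window of width $w=b-a+1>A^2$, the event above has probability at most $(2A+1)/A^2+o(1)$. It follows that the laws of $(a-t,b-t)$ are tight.

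Pass to a subsequence that realizes $\liminf R_1/r_t$ and along which these laws converge. For fixed $(a-t,b-t)$, the variable $I$ becomes uniform on $w$ consecutive integers. The window's first-layer load divided by $r_t$ tends to $1+1/w$.

Under the limit law, Fatou's lemma and (14) give $\mathbb E[w^2-1]/12\le V$. Fatou's lemma and Jensen's inequality then give
$$\liminf\frac{R_1}{r_t}\ge1+\mathbb E[1/w]\ge1+(1+12V)^{-1/2}.$$
For $O_{t-h,t+h}$, relation (14) is an equality and $w=2h+1$, so the bound is attained.

Finally, the MN windows have $a=0$ or $b=L$, so tightness forces their total weight to zero. The open hybrid windows have $w=1$. Any mixture of these two kinds therefore has $\liminf R_1/r_t\ge2$. ∎
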